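# Learning Mixtures of Graphical Models Without an Isolated Node: Exact Identifiability and Logarithmic Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $r$-component mixture of discrete graphical models on $p$ variables when the labels and the graphs are unknown. Anandkumar, Hsu, Huang and Kakade (2012) recover the pairwise marginals and Chow–Liu trees of the components from roughly $p^{4\eta+4}$ samples. They assume that the union graph has an isolated node and that every non-adjacent pair has a separator of size $\eta$. We determine exactly what can replace the isolated node. Given full-rank views and $p>2\eta$, the components are identifiable if and only if no node is adjacent to all others and no likelihood ratio of two components factorizes over a partition of the nodes into two cliques. Under their rank condition on edges, one spectral algorithm learns every identifiable instance to accuracy $\epsilon$, with failure probability $\delta$, from $O(\epsilon^{-2}\log(p/\delta))$ samples. This rate is optimal in $p,\epsilon,\delta$. For union graphs of bounded average degree, including tree mixtures, we also remove the rank condition and allow any alphabet, and we weaken full rank to a difference between the components at a large fraction of the nodes. Here degrees may be as large as $(1/2-\gamma)p$, and the constant $1/2$ is sharp.

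## 1 Introduction

A graphical model describes a multivariate distribution through its conditional independences. A mixture model describes data drawn from several populations whose labels were not recorded. In a mixture of graphical models each population has its own graph and parameters. The hidden label typically makes all observed variables dependent, so methods for a single graphical model do not apply.

Anandkumar et al. (2012) gave the first general learning guarantee for these mixtures. They estimate the union of the component graphs by rank tests, condition on separators to obtain mixtures of product distributions, and decompose each of these spectrally. Every decomposition orders the labels in its own way. To reconcile the orders, they assume an observed variable that is independent of all the others given the label. They name two further limitations: each variable must be a full-rank view of the label, and the alphabet size $d$ must exceed $r$.

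The isolated node excludes every connected union graph, and hence every mixture of spanning trees. In this paper we find the exact condition that replaces it, and we give an algorithm that works whenever this condition holds. For sparse graphs we remove the other two limitations as well.

### 1.1 Summary of Results

Our method has three stages. The first estimates the *separation graph*, which joins two nodes when at most $\eta$ other nodes separate them in the union graph. The second selects a window of at most $(\eta+2)^2$ nodes and computes the linear span of the components on that window as the kernel of one positive semidefinite matrix. A single eigendecomposition then gives the components, so there are no label orders to reconcile. The third stage obtains all other marginals by linear inversion.

We prove three theorems.

- **Learning (Theorem 1).** It suffices that the separation graph be connected and not bipartite. This replaces both the isolated node and the requirement that every non-adjacent pair have a small separator. The sample size is $O(\epsilon^{-2}\log(p/\delta))$, where the earlier bound was $\widetilde O(p^{4\eta+4}\delta^{-2}\epsilon^{-2})$. Both bounds hold $r,d,\eta$ and the spectral constants fixed. Corollary 1 gives the new rate under the earlier assumptions themselves.
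- **Exact identifiability (Theorem 2).** When all non-adjacent pairs have small separators, there are just two obstructions: a node adjacent to all others, and a likelihood ratio that factorizes over two cliques. Either one makes the pairwise marginals unidentifiable. If neither is present, the graph condition of Theorem 1 holds. The statement covers every instance with full-rank views and involves no genericity.
- **Sparse graphs (Theorem 3).** If the union graph has bounded average degree and maximum degree at most $(1/2-\gamma)p$, the same rate holds over any alphabet. No rank condition, full-rank single-node view or lower bound on edge strength is needed.

Our bounds are polynomial in the inverse spectral constants, with absolute exponents that we do not optimize. In Theorem 1 these constants involve sets of $O(\eta^2)$ nodes, and with an isolated node $O(\eta)$ nodes suffice. We do not treat the local-separator extension of Anandkumar et al.

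### 1.2 Related Work

**Mixtures of Product Distributions:** Identification from three conditionally independent views goes back to Kruskal (1977) and Chang (1996); see also Allman et al. (2009). Two views are not enough (Hall and Zhou, 2003). For binary variables that distinguish the components, $2r-1$ variables suffice (Tahmasebi et al., 2018; Gordon et al., 2024). The interpolation argument in Appendix E comes from this literature.

**Mixtures of Graphical Models:** We take the rank test and the idea of conditioning on separators from Anandkumar et al. (2012). The closest later work is by Gordon et al. (2023). They remove the isolated node and the large alphabet for Bayesian networks, provided that the graph is known, has maximum degree $\Delta$, and has $\Omega(r\Delta^4)$ nodes. Mazaheri et al. (2026) recover an unknown shared graph of bounded degree, up to Markov equivalence, for generic parameters. Both give sufficient conditions. For undirected models, our results give a necessary and sufficient condition and finite-sample guarantees for unknown graphs of unbounded degree. Sood and Shah (2026) treat two components with a shared interaction matrix, under a restriction on the label sequence that excludes independent labels.

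**Sources of Techniques:** Gupta et al. (2016) and Spaeh and Tsourakakis (2023) recover mixtures of homogeneous Markov chains from the kernel of a linear system. Our matrix is a sum of projections, in the manner of parent Hamiltonians (Fannes et al., 1992). Hu and Shum (2012) used cross-ratios to identify latent dynamic models. The whitening step follows Anandkumar et al. (2014). The selection rule in Section 5 adapts the comparison principle of Goldenshluger and Lepski (2011) and the superset tests of Bresler et al. (2008).

## 2 System Model

### 2.1 Mixtures of Graphical Models

Let $V$ be a set of $p\ge2$ nodes. Each node $v$ carries a variable $Y_v\in\mathcal Y=[d]$, with $d\ge2$. A hidden label $H\in[r]$ has probabilities $\pi_h>0$, and $r\geq 2$ is known. Given $H=h$, the vector $\mathbf Y$ has a strictly positive law $P_h$ that is Markov on a graph $G_h$. Every $P_h$ is then Markov on the union graph $G=\bigcup_hG_h$, or equivalently factorizes over its cliques (Lauritzen, 1996). Potentials of any order are allowed.

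Put $\mu_h=\pi_hP_h$. We observe $n$ independent samples from $P=\sum_h\mu_h$. Marginals are written $\mu_h(y_Z)$, and hats denote estimates. Throughout, $\epsilon,\delta\in(0,1)$.

An output is **$\epsilon$-accurate** if one permutation $\tau$ of $[r]$ satisfies
$$|\hat\pi_h-\pi_{\tau(h)}|\le\epsilon,\qquad \|\hat P_h(Y_a,Y_b)-P_{\tau(h)}(Y_a,Y_b)\|_2\le\epsilon\qquad\text{for all }h,a,b.$$
A sample is **$(\nu,j)$-typical** if $\|\hat P(\mathbf Y_Z)-P(\mathbf Y_Z)\|_2\le\nu$ whenever $|Z|\le j$. Running times count arithmetic operations, with singular value and eigenvalue decompositions charged at cubic cost.

### 2.2 Probability Matrices and Views

For disjoint $A,B,S\subset V$ and a configuration $k\in\mathcal Y^S$, define
$$M_{A,B;k}=[P(y_A,y_B,k)]_{y_A,y_B},\qquad J_{A;k}=[\mu_h(y_A,k)]_{y_A,h},\qquad K_{A;k}=[P_h(y_A\mid k)]_{y_A,h}.$$
Let $\sigma_i$ denote the $i$th largest singular value, or zero if there is none. A set $U\subset W$ is a **$\rho$-view in $W$** if $\sigma_r(J_{U;k})\ge\rho$ for every $k\in\mathcal Y^{W\setminus U}$.

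**Fact 1 (Properties of Views).** *A subset of $W$ that contains a $\rho$-view is a $\rho$-view. If $S$ separates $A$ from $B$ in $G$, then*
$$M_{A,B;k}=K_{A;k}J_{B;k}^\top,\qquad J_{A;(y_B,k)}=J_{A;k}\operatorname{Diag}\big(P_h(y_B\mid k)\big)_h.\tag{1}$$
*If $A$ and $B$ are also $\rho$-views in $A\cup S\cup B$, then $\sigma_r(J_{A;k}),\sigma_r(J_{B;k})\ge\rho$, and $M_{A,B;k}$ has rank $r$ with $\sigma_r(M_{A,B;k})\ge\rho^2$.*

*Proof:* The matrix of a larger set is a stack of matrices of the smaller one. Equation (1) is the Markov property. For the last claim, $J_{A;k}$ and $K_{A;k}$ arise from $J_{A;(y_B,k)}$ by multiplying its columns by numbers that are at least one. The same holds for $B$. □

For disjoint $A,B$ and labels $g\ne h$, let $\ell(a,b)$ be the ratio $\mu_g/\mu_h$ of the marginals at $\mathbf Y_A=a$, $\mathbf Y_B=b$. Define
$$\chi_{gh}(A,B)=\max_{a,a',b,b'}\left|\frac{\ell(a,b)\,\ell(a',b')}{\ell(a,b')\,\ell(a',b)}-1\right|.$$
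This vanishes exactly when $\ell$ is a function of $a$ times a function of $b$.

## 3 Estimation of the Separation Graph

**Definition 1 (Separation Graph).** The graph $\Gamma_\eta$ on $V$ joins $u$ and $v$ if some $S\subset V\setminus\{u,v\}$ with $|S|\le\eta$ separates them in $G$. We call $G$ **$\eta$-separable** if $\Gamma_\eta$ is the complement of $G$.

**Tractable Graph Families:** The graph $\Gamma_\eta$ is connected and contains a triangle in each of the following cases.

1. $G$ has an isolated node, and two other nodes have a separator of size at most $\eta$.
2. $G$ is a tree other than a star, $p\ge5$, and $\eta=1$.
3. $G$ has maximum degree at most $\eta$, and $p\ge2\eta+3$.
4. $G$ has three pairwise non-adjacent nodes of degree at most $\eta$, and no node is adjacent to all three. The rest of $G$ is arbitrary and may be dense.

**Rank Test:** Following Anandkumar et al. (2012), let
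$$\rho_{\min}=\min_{uv\in G}\ \min_{\substack{S\subset V\setminus\{u,v\}\\|S|\le\eta}}\ \max_{k\in\mathcal Y^S}\sigma_{r+1}(M_{u,v;k}).$$
Given $0<\rho\le\rho_{\min}$, their test puts $uv$ in $\hat G$ when $\min_S\max_k\sigma_{r+1}(\hat M_{u,v;k})>\rho/2$. If $G$ is not $\eta$-separable, the test may report false edges. These do not affect small separators.

**Lemma 1 (Recovery of Small Separators).** *Suppose the sample is $(\nu,\eta+2)$-typical with $\nu<\rho/2$. Then $G-S$ and $\hat G-S$ have the same connected components whenever $|S|\le\eta$. In particular, $\hat G$ determines $\Gamma_\eta$ and its separators, and $\hat G=G$ if $G$ is $\eta$-separable.*

*Proof:* By Weyl's inequality, $G\subset\hat G$. If $u,v$ lie in different components of $G-S$, then (1) gives $\sigma_{r+1}(M_{u,v;k})=0$ for all $k$. Hence $uv\notin\hat G$. □

**Frames:** The next stage uses only a small part of the separation structure.

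**Definition 2 (Frame).** A frame for $G$ consists of a window $W\subset V$, a family $\mathcal U$ of nonempty sets with union $W$, and a connected graph $\Gamma$ on $\mathcal U$. Adjacent sets $U,U'$ must be disjoint and separated in $G$ by $W\setminus(U\cup U')$. The frame also specifies one edge $U_0U_1$ and, with $S_0=W\setminus(U_0\cup U_1)$, a partition of $V\setminus S_0$ into sets $V_0\supset U_0$ and $V_1\supset U_1$ with no edge of $G$ between them.

**Lemma 2 (Small Frames).** *Suppose $\Gamma_\eta$ is connected. From the separators of size at most $\eta$ one can construct a frame with $|W|\le(\eta+2)^2$ in which every member of $\mathcal U$ is a single node, and which has the following properties.*

*(a) If $\Gamma_\eta$ is not bipartite, then neither is $\Gamma$.*

*(b) If $G$ is $\eta$-separable and $\Gamma_\eta$ is bipartite with sides $A,B$, then $\Gamma$ has sides $A\cap W$ and $B\cap W$, and $\chi_{gh}(A\cap W,B\cap W)=\chi_{gh}(A,B)$.*

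*Proof:* Deferred to Appendix B. □

## 4 Parameter Estimation of Mixture Components

### 4.1 Decomposition on a Frame

**Intuitions:** Let $N(U)$ be the union of the neighbors of $U$ in $\Gamma$. By (1), the rows of the observable matrix $M_{U,N(U);k}$ span the same space as the $r$ conditional laws of $\mathbf Y_{N(U)}$. This gives a linear constraint on arrays indexed by $\mathcal Y^W$, and every $\mu_h$ satisfies it.

Now consider any array that satisfies all these constraints. Each view splits it into $r$ labeled parts, and two views with a common neighbor split it in the same way. In a connected non-bipartite graph, any two vertices are joined by a walk of even length. So all views agree, which forces the array to be a linear combination of the $\mu_h$. In a bipartite graph the two sides can disagree, but only if a likelihood ratio factorizes.

Procedure $\mathsf{FrameDecomp}$ in Appendix A solves these constraints and extracts the components. It uses $q$ random trials.

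**Definition 3 (Regular and Rigid Frames).** A frame is **$\rho$-regular** if every $U\in\mathcal U$ is a $\rho$-view in $W$ and $\mu_h(y_W)\ge\rho$ for all $h,y_W$. It is **$\rho$-rigid** if, in addition, one of the following holds:

- $\Gamma$ is not bipartite;
- all members of $\mathcal U$ are single nodes, $\Gamma$ is bipartite with sides $A,B$, and $\chi_{gh}(A,B)\ge\rho$ for all $g\ne h$.

**Proposition 1 (Guarantees for $\mathsf{FrameDecomp}$).** *There is an absolute constant $c\ge2$ with the following property. Suppose the frame is $\rho$-rigid and the sample is $(\nu,|W|+j)$-typical with $\nu\le\rho^c$. Then, with probability at least $1-2^{-q}$ over the trials, one permutation $\tau$ satisfies*
$$|\hat\pi_h-\pi_{\tau(h)}|\le\rho^{-c}\nu,\qquad\|\hat P_h(\mathbf Y_Z)-P_{\tau(h)}(\mathbf Y_Z)\|_2\le\rho^{-c}\nu$$
*for all $h$ and all $Z\subset V$ with $|Z|\le j$.*

*Proof:* Deferred to Appendix C. □

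### 4.2 Results for Frame Decomposition

#### 4.2.1 Assumptions

Put $w=(\eta+2)^2$ and let $\rho>0$.

**(C1) Rank Condition on Edges:** $\rho_{\min}\ge\rho$.

**(C2) Full-Rank Views:** Whenever $|W|\le w$, each node of $W$ is a $\rho$-view in $W$, and $\mu_h(y_W)\ge\rho$ for all $h,y_W$.

**(C3) Separation Graph:** $\Gamma_\eta$ is connected, and one of the following holds:

- (a) $\Gamma_\eta$ is not bipartite;
- (b) $G$ is $\eta$-separable, $\Gamma_\eta$ is bipartite with sides $A,B$, and $\chi_{gh}(A,B)\ge\rho$ for all $g\ne h$.

Condition (C1) is assumption (A3) of Anandkumar et al. It forces $d>r$ unless $G$ has no edges, and we use it only to find the separators. Condition (C2) plays the role of their spectral bounds, and we use it on just one window. Condition (C3) replaces their separator assumption (A2) and their isolated node (A7).

#### 4.2.2 Guarantees for Learning Mixture Components

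Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 1 (Learning Without an Isolated Node).** *Assume (C1)–(C3), and let*
$$n\ge w\,\rho^{-C}\epsilon^{-2}\log(p/\delta).$$
*Run the rank test, construct the frame of Lemma 2, and apply $\mathsf{FrameDecomp}$. With probability at least $1-\delta$, the output is $\epsilon$-accurate, and $\hat G=G$ if $G$ is $\eta$-separable. The running time is $p^{\eta+2}d^{O(w)}n$.*

Condition (C2) conditions on larger sets than the earlier spectral bounds do. With an isolated node this is unnecessary.

**Corollary 1 (The Setting of Anandkumar et al.).** *Suppose that $G$ is $\eta$-separable, $\rho_{\min}>0$, a node $u_*$ is isolated, and $V\setminus\{u_*\}$ is not a clique. Suppose also that $\sigma_r(M_{u_*,v;k})\ge\rho'>0$ for every $v\neq u_*$ and every configuration $k$ of at most $\eta$ other nodes. If*
$$n\ge(\eta+1)\left(C\rho_{\min}^{-2}+(rd/\rho')^C\epsilon^{-2}\right)\log(p/\delta),$$
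*then an $\epsilon$-accurate output can be computed with probability at least $1-\delta$, in time $p^{\eta+2}d^{O(\eta+1)}n$.*

*Proof:* Both statements are proved in Appendix C.3. □

**Remarks:**

1. One may take $\rho'$ to be the constant $\rho'_{1,\min}$ of the earlier analysis. The earlier algorithm also needs a non-adjacent pair outside $u_*$, since otherwise it has no triplet to decompose.
2. The same proof gives all marginals of order $j$ when $w$ is replaced by $w+j$ in the sample size.
3. The dependence on $p,\epsilon,\delta$ is optimal for small $\epsilon,\delta$. Mix two product distributions on $p\geq3$ bits equally, with biases $1/4$ and $3/4$. Raise one unknown bias of the first component by $4\epsilon$. These $p$ models satisfy (C1)–(C3) with constant $\rho$, and an $\epsilon$-accurate output tells them apart. Their pairwise Kullback–Leibler divergences are $O(\epsilon^2)$, even if $H$ is observed. Fano's inequality and the two-point bound give $n=\Omega(\epsilon^{-2}\log(p/\delta))$.

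#### 4.2.3 Necessity of the Graph Condition

A *representation* of $P$ is a way of writing it as a mixture, with positive weights, of $r$ positive distributions that are Markov on $G$. Under (C1), an $\eta$-separable $G$ is already determined by $P$, by Lemma 1. We therefore hold $G$ fixed.

**Theorem 2 (Exact Identifiability).** *Let $G$ be $\eta$-separable with $p>2\eta$, and let (C2) hold for some $\rho>0$. The following are equivalent.*

1. *All representations of $P$ agree up to relabeling.*
2. *All representations of $P$ have the same pairwise component marginals, up to relabeling.*
3. *No node of $G$ is adjacent to all others. Moreover, there are no labels $g\ne h$ and no partition of $V$ into two cliques $A,B$ such that $P_g(y)/P_h(y)=f(y_A)f'(y_B)$ for some functions $f,f'$.*
4. *Condition (C3) holds for some $\rho>0$.*

*Proof:* Deferred to Appendix D. □

**Remarks:** The competing representations need not satisfy any rank assumption. As an example, suppose all components are Markov on one tree with $p\ge5$ nodes and have full-rank views. They are then identifiable exactly when the tree is not a star. On a path with four nodes, they are identifiable exactly when no two components have the same odds ratios on the middle edge.

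#### 4.2.4 Analysis of Tree Approximation

Let $T_h$ be the Chow–Liu tree of $P_h$, that is, the maximum spanning tree for the pairwise mutual informations (Chow and Liu, 1968). As in the earlier work, assume a gap $\vartheta>0$: for each pair outside $T_h$, every edge on its path in $T_h$ has mutual information larger than that of the pair by at least $\vartheta$.

**Corollary 2 (Tree Approximations).** *If $d\epsilon\le1/2$ and $6d\epsilon\log(d/\epsilon)<\vartheta$, then an $\epsilon$-accurate output yields every $T_h$ exactly.*

*Proof:* Project each estimated marginal onto the probability simplex. This does not increase its $\ell_2$ error, so its $\ell_1$ error is at most $d\epsilon$. Each of the three entropies in a mutual information then changes by at most $d\epsilon\log(d/\epsilon)$, by (F5) in Appendix F. Every edge weight is thus correct to within less than $\vartheta/2$, and the maximum spanning tree is unchanged. □

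## 5 Extension to Sparse Graphs and Arbitrary Alphabets

Condition (C1) cannot simply be deleted from Theorem 1. Let $H,H'$ be imperfectly correlated bits. Let half the nodes be noisy copies of $H$ and the other half noisy copies of $H'$. Either bit can serve as the label, and both choices satisfy (C2) and (C3), with different graphs and different marginals. Both graphs contain a large clique. For sparse graphs we can dispense with (C1).

### 5.1 Assumptions

Let $D\ge1$, $\gamma\in(0,1/4]$ and $\beta,\zeta\in(0,1)$. Write $\mathcal N(v)$ for the neighborhood of $v$ in $G$.

**(B1) Sparsity:** $G$ has average degree at most $D$ and maximum degree at most $(1/2-\gamma)p$.

**(B2) Positivity:** $\mu_h(y_Z)\ge\beta^{|Z|+1}$ for all $h,Z,y_Z$.

**(B3) Distinct Components:** For each $g\ne h$, all but at most $\gamma p$ nodes $v$ *distinguish* $g$ from $h$, meaning that
$$\|P_g(Y_v\mid y_{\mathcal N(v)})-P_h(Y_v\mid y_{\mathcal N(v)})\|_\infty\ge\zeta\quad\text{for every }y_{\mathcal N(v)}.$$

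A union of $r$ trees has average degree less than $2r$. Such a mixture satisfies (B2) if its weights, root probabilities and transition probabilities are at least $\beta$. Condition (B3) asks only that conditional laws differ, so it allows $d=2$ with any $r$.

### 5.2 Guarantees for Learning Mixture Components

Edges may now be arbitrarily weak, so we do not try to recover $G$. We sample a small set of nodes and enumerate guesses for their neighborhoods. We then keep a guess whose output stays stable when it is merged with any other guess.

**Theorem 3 (Sparse Mixtures over Any Alphabet).** *Assume (B1)–(B3). Let $t=\lceil C(r/\gamma+\gamma^{-2}\log(rD/\gamma))\rceil$, and suppose that*
$$p\ge20t^2D,\qquad n\ge(\beta\zeta)^{-CtD}\epsilon^{-2}\log(p/\delta).$$
*Then an $\epsilon$-accurate output can be computed with probability at least $1-\delta$, in time $(pd)^{O(tD)}n\log(2/\delta)$.*

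*Proof:* Deferred to Appendix E. □

**Remarks:** Corollary 2 applies here too. The degree bound cannot be relaxed to $p/2$, even for two forests on binary variables. Let $H$ and $Y_s$ be independent uniform signs, and split the other nodes into equal sets $A,B$. Independently, each node of $A$ equals $H$ with probability $3/4$, and each node of $B$ equals $HY_s$ with probability $3/4$.

With label $H$, the graph is a star from $s$ to $B$, and the nodes of $A$ are biased in each component. With label $HY_s$, the graph is a star from $s$ to $A$, and the nodes of $A$ are unbiased. Both mixtures have the same observed law and maximum degree $(p-1)/2$. Both satisfy (B2) with $\beta=1/4$, and every node but $s$ distinguishes the components with $\zeta=1/2$.

## 6 Conclusion

For mixtures with small separators and full-rank views, we characterized identifiability exactly. Under the rank condition on edges, every identifiable instance can be learned from logarithmically many samples. For sparse graphs, the same decomposition works without rank tests or large alphabets. It remains open whether the general case can be handled with statistics of order $O(\eta)$ in place of $O(\eta^2)$.

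## Appendix A. Implementation of the Frame Decomposition

Arrays $Q\in\mathbb R^{\mathcal Y^W}$ carry the Euclidean norm, and matrices carry the spectral norm unless stated otherwise. We write $[M]_r$ for a best rank-$r$ approximation and $M^+$ for the pseudoinverse. If a step is undefined, the procedure returns a fixed default output.

**Procedure $\mathsf{FrameDecomp}$.**

1. For $U\in\mathcal U$, let $R(U)=W\setminus(U\cup N(U))$. Let $\hat\Pi_U$ be the operator that projects each slice $Q(y_U,\cdot,k)$, for $k\in\mathcal Y^{R(U)}$, orthogonally onto the row space of $[\hat M_{U,N(U);k}]_r$.

2. Let $\hat O=[\hat o_1,\dots,\hat o_r]$ hold orthonormal eigenvectors for the $r$ smallest eigenvalues of
$$\hat{\mathcal L}=\sum_{U\in\mathcal U}(I-\hat\Pi_U).$$

3. Fix $k_0\in\mathcal Y^{S_0}$. Regard $Q(\cdot,\cdot,k_0)$ as a matrix indexed by $(y_{U_0},y_{U_1})$, and set $\hat{\mathcal C}(Q)=Q(\cdot,\cdot,k_0)\,[\hat M_{U_0,U_1;k_0}]_r^+$. Define
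$$\hat\Phi=\big[\operatorname{tr}\big(\hat{\mathcal C}(\hat o_i)\hat{\mathcal C}(\hat o_j)\big)\big]_{i,j},$$
and let $\hat\Psi(Q)$ be the symmetric part of $\big[\operatorname{tr}\big(\hat{\mathcal C}(\hat o_i)\hat{\mathcal C}(\hat o_j)\hat{\mathcal C}(Q)\big)\big]_{i,j}$.

4. Draw $q$ independent arrays $\xi$ uniformly from $[-1,1]^{\mathcal Y^W}$. Among the matrices $\hat\Phi^{-1/2}\hat\Psi(\hat O\hat O^\top\xi)\hat\Phi^{-1/2}$, keep one whose smallest eigenvalue gap is largest. From its unit eigenvectors $\hat z_h$, form $\hat\mu_h=\pm\hat O\hat\Phi^{-1/2}\hat z_h$. Choose the sign so that the sum $\hat\pi_h$ of the entries is positive.

5. For $Z\subset V$, put $Z_i=Z\cap V_i$ for $i=0,1$. For each $k\in\mathcal Y^{S_0}$, obtain $\hat J_{U_i;k}$ and $\hat\mu_h(k)$ by summing entries of the $\hat\mu_h$. Set
$$\hat K_{Z_i;k}=\hat M_{Z_i,U_{1-i};k}\,(\hat J_{U_{1-i};k}^\top)^+,$$
or a row of ones if $Z_i$ is empty. Output $\hat\pi_h$ and
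$$\hat P_h(y_Z)=\frac1{\hat\pi_h}\sum_{k\text{ consistent with }y_Z}\hat\mu_h(k)\,\hat K_{Z_0;k}(y_{Z_0},h)\,\hat K_{Z_1;k}(y_{Z_1},h).$$

Computing all pairwise marginals takes $d^{O(|W|)}(q+p^2n)$ operations.

## Appendix B. Construction of Frames: Proof of Lemma 2

Choose an edge $uv$ of $\Gamma_\eta$ and a separator $S$ for it with $|S|\le\eta$. We grow a spanning tree of $\Gamma_\eta$ from this edge. Each node outside $S\cup\{u,v\}$ is separated by $S$ from $u$ or from $v$, and we attach it accordingly. Since $\Gamma_\eta$ is connected, the nodes $s\in S$ can then be attached one at a time. Let $x(s)$ be the parent of $s$, and let $S_s$ be a separator of $s$ and $x(s)$ with $|S_s|\leq\eta$.

If $\Gamma_\eta$ is not bipartite, some edge $e$ of $\Gamma_\eta$ has both ends in one color class of the tree. Let $S_e$ be a separator for $e$ with $|S_e|\leq\eta$.

Let $W$ consist of $u,v$, the set $S$, all the $x(s)$ and $S_s$, and, when $e$ is defined, its endpoints and $S_e$. Then
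$$|W|\le2+\eta+\eta(\eta+1)+(\eta+2)\le(\eta+2)^2.$$
Let $\Gamma$ consist of the tree edges inside $W$, together with $e$. The set $W$ is closed under taking parents, so the tree restricted to $W$ is connected. Each edge of $\Gamma$ has a separator inside $W$. Take $U_0=\{u\}$ and $U_1=\{v\}$. Let $V_0$ be the part of $V\setminus S_0$ that lies in the component of $u$ in $G-S$, and let $V_1$ be the rest. This is a frame. The edge $e$ closes an odd cycle, which proves (a).

In (b), $A$ and $B$ are cliques of $G$, and $u,v$ lie on opposite sides. Every edge of $G$ between $A$ and $B$ has an endpoint $s\in S$, since otherwise $u$ and $v$ would be connected in $G-S$. Its other endpoint lies in the same clique as $x(s)$. That endpoint is therefore a common neighbor of $s$ and $x(s)$, so it belongs to $S_s$. Thus all edges between $A$ and $B$ lie inside $W$, and
$$P_h(y)=P_h(y_W)\,P_h(y_{A\setminus W}\mid y_{A\cap W})\,P_h(y_{B\setminus W}\mid y_{B\cap W}).$$
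The last two factors cancel in every cross-ratio, which proves (b). □

## Appendix C. Analysis of the Frame Decomposition

Fix a $\rho$-regular frame. The numbers $\mu_h(y_W)$ sum to one, so $rd^{|W|}\rho\le1$. Hence $\rho\le1/8$, and each of $r$, $|W|$, $|\mathcal U|$ and $d^{|W|}$ is at most $1/\rho$. We write $x\lesssim y$ if $x\le\rho^{-c'}y$ for an absolute constant $c'$.

### C.1 Analysis Under Exact Statistics

Symbols without hats refer to the procedure run on $P$ itself. We identify $\mu_h$ with its marginal on $W$. Let $J=[\mu_1,\dots,\mu_r]$ and let $\mathcal K$ be its column space. By Fact 1, $\rho\le\sigma_r(J)\le\|J\|\le1$.

**Lemma 3 (Kernel and Spectral Gap).** *For a regular frame, $\mathcal K\subset\ker\mathcal L$. For a $\rho$-rigid frame, every array $Q$ satisfies*
$$\operatorname{dist}(Q,\mathcal K)\lesssim\langle Q,\mathcal LQ\rangle^{1/2}.$$
*In that case $\ker\mathcal L=\mathcal K$, and every nonzero eigenvalue $\lambda$ of $\mathcal L$ satisfies $1/\lambda\lesssim1$.*

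*Proof:* For $N\subset W$, define
$$\mathcal F_N^h=\{f\mu_h:\ f\text{ is a function on }\mathcal Y^W\text{ that does not depend on }y_N\}.$$

*The constraints.* The set $R(U)$ separates $U$ from $N(U)$. Indeed, a shortest path between them that avoids $R(U)$ has no interior node in $W$. It would join $U$ to a neighbor $U'$ while avoiding $W\setminus(U\cup U')$, contrary to Definition 2. By Fact 1, the row space of $M_{U,N(U);k}$ is then the column space of $J_{N(U);k}$. Since $\mu_h(y_W)=P_h(y_U\mid k)\,\mu_h(y_{N(U)},k)$, we obtain
$$\operatorname{range}\Pi_U=\sum_h\mathcal F^h_{N(U)}.\tag{2}$$
Each $\mu_h$ lies in this space, which proves the first claim.

*Label projections.* Let $E_U^h$ act on each slice $Q(\cdot,k)$, for $k\in\mathcal Y^{W\setminus U}$, by the matrix $J_{U;k}e_he_h^\top J_{U;k}^+$. It is a projection onto $\mathcal F_U^h$, it vanishes on $\mathcal F_U^g$ for $g\ne h$, and its norm is at most $1/\rho$.

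If $U,U'$ are adjacent, then $E_U^g$ and $E_{U'}^h$ commute. To see this, fix the coordinates outside $U\cup U'$. By (1), changing $y_{U'}$ only rescales the columns of $J_{U;k}$, which leaves the projection matrix unchanged. So on matrices indexed by $(y_U,y_{U'})$, the operator $E_U^g$ is a left multiplication. Likewise, $E_{U'}^h$ is a right multiplication.

Put $\alpha=\langle Q,\mathcal LQ\rangle^{1/2}$, so that $\|Q-\Pi_UQ\|\le\alpha$ for all $U$. By (2), $\Pi_UQ=\sum_hf_h\mu_h$ with each $f_h$ independent of $y_{N(U)}$. Every neighbor $U'$ of $U$ therefore satisfies $E_{U'}^h\Pi_UQ=f_h\mu_h$. For any two neighbors $U',U''$ of $U$, it follows that
$$\|E_{U'}^hQ-E_{U''}^hQ\|\le2\alpha/\rho,\qquad\Big\|Q-\sum_hE_{U'}^hQ\Big\|\le(1+r/\rho)\alpha.\tag{3}$$

*Propagation along walks.* Let $Q^{gh}=E_{U_0}^gE_{U_1}^hQ$. Two applications of the second bound in (3) give
$$\Big\|Q-\sum_{g,h}Q^{gh}\Big\|\lesssim\alpha.\tag{4}$$
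Consider $E_U^gE_{U'}^hQ$ as a function of the ordered edge $(U,U')$. By commutation, it lies in $\mathcal F_U^g\cap\mathcal F_{U'}^h$. By commutation and (3), replacing one endpoint of the edge changes it by at most $2\alpha/\rho^2$.

A walk $U_0,U_1,U_2,\dots$ in $\Gamma$ gives the ordered edges
$$(U_0,U_1),\ (U_2,U_1),\ (U_2,U_3),\ (U_4,U_3),\ \dots$$
in which one endpoint changes at a time. Let $\mathcal A$ be the set of views that occur at an even position of some such walk, and $\mathcal B$ the set of those that occur at an odd position. Walks of length at most $2|\mathcal U|+2$ suffice, and $\mathcal A\cup\mathcal B=\mathcal U$ by connectivity. The errors add along a walk, so
$$\operatorname{dist}(Q^{gh},\mathcal F_U^g)\lesssim\alpha\quad(U\in\mathcal A),\qquad\operatorname{dist}(Q^{gh},\mathcal F_U^h)\lesssim\alpha\quad(U\in\mathcal B).\tag{5}$$

*Equal labels.* The views cover $W$. By (5) and $\mu_h\ge\rho$, changing any one coordinate changes the function $Q^{hh}/\mu_h$ by $\lesssim\alpha$. Any two configurations differ in at most $|W|$ coordinates. Hence $Q^{hh}$ is within $\lesssim\alpha$ of a multiple of $\mu_h$.

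*Distinct labels, $\Gamma$ not bipartite.* There is a closed walk of odd length through $U_0$, so $U_0\in\mathcal B$. The operator $E_{U_0}^g$ fixes $Q^{gh}$ and vanishes on $\mathcal F_{U_0}^h$. By (5), $\|Q^{gh}\|\lesssim\alpha$.

*Distinct labels, $\Gamma$ bipartite.* Now $\mathcal A,\mathcal B$ are the sides $A,B$, which partition $W$. Write $\approx$ for equality up to an error $\lesssim\alpha$. Changing coordinates one at a time in (5) gives functions $\varphi,\psi$ with
$$(Q^{gh}/\mu_g)(a,b)\approx\varphi(b),\qquad(Q^{gh}/\mu_h)(a,b)\approx\psi(a).$$
Since $\rho\le\ell\le1/\rho$, we have $\ell(a,b)\varphi(b)\approx\psi(a)$ for all $a,b$. Choose $a,a',b,b'$ that attain $\chi_{gh}(A,B)$. Applying the last relation four times gives
$$\begin{aligned}\varphi(b)\ell(a,b)\ell(a',b')&\approx\psi(a)\ell(a',b')\approx\varphi(b')\ell(a,b')\ell(a',b')\\&\approx\psi(a')\ell(a,b')\approx\varphi(b)\ell(a',b)\ell(a,b').\end{aligned}$$
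The two coefficients of $\varphi(b)$ differ by at least $\rho^2\chi_{gh}\ge\rho^3$. So $\varphi(b)\approx0$ for this $b$. Then $\psi\approx0$ everywhere, and again $\|Q^{gh}\|\lesssim\alpha$.

Substituting these bounds into (4) completes the proof. □

**Lemma 4 (Extraction of the Components).** *Suppose the frame is $\rho$-regular and $\ker\mathcal L=\mathcal K$. Under exact statistics, each trial in Step 4 has distinct eigenvalues almost surely, and has all gaps at least $\rho^2$ with probability at least $1/2$. Whenever the eigenvalues are distinct, the procedure returns the exact weights and marginals for every $Z\subset V$, up to one permutation.*

*Proof:* Write $O=JX$. The singular values of $X$ lie in $[1,1/\rho]$. Put $K=K_{U_0;k_0}$. For $x\in\mathbb R^r$, the slice of $Jx$ at $k_0$ is $K\operatorname{Diag}(x)J_{U_1;k_0}^\top$. By Fact 1,
$$\mathcal C(Jx)=K\operatorname{Diag}(x)K^+.$$
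Taking traces gives $\Phi=X^\top X\succeq I$ and $\Psi(Jx)=X^\top\operatorname{Diag}(x)X$.

The matrix $\Theta=X\Phi^{-1/2}$ is orthogonal. The matrix in Step 4 equals $\Theta^\top\operatorname{Diag}(x)\Theta$ with $x=J^+\xi$. If the entries of $x$ are distinct, its unit eigenvectors are $\pm\Theta^\top e_h$, and
$$O\Phi^{-1/2}\Theta^\top e_h=J\Theta\Theta^\top e_h=\mu_h.$$
Step 5 is exact by (1), because $S_0$ separates $V_0$ from $V_1$.

Finally, $x_g-x_h$ is the inner product of $\xi$ with $(J^+)^\top(e_g-e_h)$. This vector has norm at least one, so it has an entry of modulus at least $d^{-|W|/2}$. Conditioning on the other entries of $\xi$ gives $\Pr(|x_g-x_h|<\theta)\le\theta d^{|W|/2}$. For $\theta=\rho^2$, the sum of these bounds over all pairs is at most $1/2$. □

### C.2 Analysis Under Sample Statistics: Proof of Proposition 1

We use the bounds listed in Appendix F. Each step needs $\nu\le\rho^{c'}$ for some absolute $c'$, and the number of steps is fixed. One sufficiently large $c$ therefore serves for all of them.

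*Step 1.* Each matrix $M$ whose estimate is truncated in Step 1 or Step 3 has rank $r$ and $\sigma_r(M)\ge\rho^2$. By (F2), $[\hat M]_r$ has rank $r$ and lies within $2\nu$ of $M$. By (F3), $\|[\hat M]_r^+-M^+\|\lesssim\nu$. The projection onto the row space is $M^+M$. Hence $\|\hat\Pi_U-\Pi_U\|\lesssim\nu$ and $\|\hat{\mathcal L}-\mathcal L\|\lesssim\nu$.

*Step 2.* By Lemma 3 and (F4), $\mathcal K$ has an orthonormal basis $O$ with $\|\hat O-O\|\lesssim\nu$. We compare with the exact procedure run on this basis and on the same arrays $\xi$.

*Steps 3 and 4.* The entries of $\hat\Phi$ and $\hat\Psi$ are traces of products of at most three matrices. Each factor has dimension and norm $\lesssim1$ and error $\lesssim\nu$. Since $\Phi\succeq I$, (F3) shows that each trial matrix is within $\lesssim\nu$ of its exact version.

With probability at least $1-2^{-q}$, some exact trial has all gaps at least $\rho^2$. By (F2), the exact version of the selected trial then has all gaps at least $\rho^2/2$. By (F4), the eigenvectors have error $\lesssim\nu$ up to sign. The signs are chosen correctly because $\pi_h\ge\rho$. So one permutation $\tau$ satisfies $\|\hat\mu_h-\mu_{\tau(h)}\|\lesssim\nu$ and $|\hat\pi_h-\pi_{\tau(h)}|\lesssim\nu$ for all $h$.

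*Step 5.* The matrices $\hat M_{Z_i,U_{1-i};k}$ have Frobenius norm at most one and Frobenius error at most $\nu$. Also $\sigma_r(J_{U_i;k})\ge\rho$. By (F3), each column of $\hat K_{Z_i;k}$ is within $\lesssim\nu$ of the corresponding conditional law. Probability vectors have $\ell_2$ norm at most one, so each term of the final sum has $\ell_2$ error $\lesssim\nu$. There are at most $d^{|W|}$ terms, and $\pi_h\ge\rho$. □

### C.3 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Take $q=\lceil\log_2(2/\delta)\rceil$ and $\nu=\rho^c\epsilon$. By (F1), the sample is $(\nu,w+2)$-typical with probability at least $1-\delta/2$. This event covers every possible window, so the window may depend on the data. Lemmas 1 and 2 then give a frame for $G$, which is $\rho$-rigid by (C2) and (C3). Apply Proposition 1 with $j=2$.

The rank test examines $O(p^{\eta+2})$ tables. Finding the components of $\hat G-S$ for all $|S|\le\eta$ takes $O(p^{\eta+2})$ operations. Together with the cost in Appendix A, this gives the running time. □

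*Corollary 1.* By (F1) and Lemma 1, the rank test returns $G$ with probability at least $1-\delta/3$. Choose an isolated node $u$, two other non-adjacent nodes $v,v'$, and a minimum separator $S$ of $v$ and $v'$. The set $S$ contains no isolated node.

For $z\notin S\cup\{u_*\}$ and $k\in\mathcal Y^S$,
$$M_{u_*,z;k}=K_{u_*;k}\operatorname{Diag}(\mu_h(k))_h\,K_{z;k}^\top.$$
The outer factors have norm at most $\sqrt r$, and the middle one has norm at most one. So all three have $r$th singular value at least $\rho'/r$.

Attach a new leaf to each of $u,v,v'$. The leaf copies its parent with probability $1/2$ and is uniform otherwise, so it can be simulated from the sample. This channel has entries at least $1/(2d)$ and singular values at least $1/2$.

Let $W$ consist of $S$ and the three leaves. Join the three leaves in a triangle. If $S$ is nonempty, add the set consisting of $S$ and the leaf of $v$, and join it to the leaf of $u$. This gives a non-bipartite frame for the enlarged graph, which is known and so supplies $V_0,V_1$.

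We have $\mu_h(y_W)\ge(\rho'/r)(2d)^{-3}$. The view matrix of the leaf of $z$ is the product of the channel, $K_{z;k}$, and a diagonal matrix whose entries obey this same lower bound. Hence the frame is $\rho$-rigid with $\rho=\rho'^2/(16r^2d^3)$. Since $|W|\le\eta+3$, (F1) and Proposition 1 finish the proof. □

## Appendix D. Analysis of Identifiability: Proof of Theorem 2

The implication $1\Rightarrow2$ is immediate.

**$3\Rightarrow4$.** The complement $\Gamma_\eta$ of $G$ has no isolated vertex. Suppose it has two components $A_1,A_2$. Each $A_i$ contains a pair that is non-adjacent in $G$, and every node outside $A_i$ is a common neighbor of this pair. Hence $|V\setminus A_i|\le\eta$ for $i=1,2$, which gives $p\le2\eta$. So $\Gamma_\eta$ is connected. If it is bipartite, its sides are cliques of $G$, and statement 3 gives $\chi_{gh}>0$ for all $g\ne h$.

**$4\Rightarrow1$.** Lemma 2 gives a frame that is rigid for $(\mu_h)$. Let $(\mu_h')$ be another representation. For each edge $UU'$ of the frame, $M_{U,U';k}$ has rank $r$. Applying both identities in (1) to $(\mu_h')$ shows that its view matrices also have rank $r$. So the frame is $\rho'$-regular for $(\mu_h')$, for some $\rho'>0$.

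The operator $\mathcal L$ depends only on $P$ and the frame. By Lemma 3, its kernel has dimension $r$ and contains the marginals of the $\mu_h'$ on $W$. These are linearly independent, so they span the kernel. Lemma 4 with $Z=V$ now applies to both representations. The same output almost surely equals each of them, so they agree up to relabeling.

**$2\Rightarrow3$.** We build a second representation from each obstruction.

First suppose that $s$ is adjacent to all other nodes. Exchange the values of $\mu_1$ and $\mu_2$ on the event $\{y_s=1\}$, and call the results $\mu_1',\mu_2'$. Their sum is unchanged. They factorize over the cliques of $G$, because adding $s$ to a clique gives a clique.

Take any $v\ne s$. By (C2), the $r$ laws $P_h(Y_v\mid y_s)$ are distinct for each $y_s$. The law $P_1'(Y_v\mid y_s)$ matches only component 2 when $y_s=1$, and only component 1 when $y_s=2$. So $P_1'(Y_v,Y_s)$ differs from every $P_h(Y_v,Y_s)$.

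Next suppose that $\mu_g=f(y_A)f'(y_B)\mu_h$, where the cliques $A,B$ partition $V$. We may take $f,f'>0$. For small $\theta>0$, put
$$\mu_g'=(f+\theta)f'\mu_h,\qquad\mu_h'=(1-\theta f')\mu_h.$$
These are positive, factorize over the cliques of $G$, and sum to $\mu_g+\mu_h$. The new weight $\pi_h'$ is smaller than $\pi_h$.

Fix a node $v$. By (C2), the laws $P_j(Y_v)$ are linearly independent. For small $\theta$, continuity shows that only the identity permutation could match the new marginals with the old. If it did, then $\sum_j(\pi_j'-\pi_j)P_j(Y_v)=0$, contradicting linear independence. □

## Appendix E. Analysis for Sparse Graphs: Proof of Theorem 3

Put $m=\lfloor3\gamma t/2\rfloor$. For large $C$ we have $\gamma t\ge4r\geq 8$, and therefore
$$2m+1\le t,\qquad m-5\gamma t/4\ge r-1.$$

### E.1 A Random Set of Nodes

Draw $t$ nodes independently and uniformly, and call the collection $I$. We call $I$ **good** if the following hold.

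- (a) Its nodes are distinct and pairwise non-adjacent.
- (b) Their degrees sum to at most $20tD$.
- (c) Every node has at most $(t-m)/2$ neighbors in $I$.
- (d) For each $g\ne h$, at most $5\gamma t/4$ of its nodes fail to distinguish $g$ from $h$.

**Lemma 5.** *The collection $I$ is good with probability at least $4/5$.*

*Proof:* Property (a) fails with probability at most $\binom t2(D+1)/p\le1/20$. Property (b) fails with probability at most $1/20$, by Markov's inequality.

For (c), let $\theta_s=\deg(s)/p\le1/2-\gamma$ and $\lambda=(t-m)/2\ge(1/2-3\gamma/4)t$. If more than $\lambda$ draws are neighbors of $s$, then some draw is a neighbor and so are more than $\lambda-1$ of the others. We have $\lambda-1-(t-1)\theta_s\ge\gamma t/8$. By Hoeffding's inequality, the event has probability at most $t\theta_se^{-\gamma^2t/32}$. Summing over $s$ gives at most $tDe^{-\gamma^2t/32}$.

Hoeffding's inequality also bounds the failure probability of (d) by $r^2e^{-\gamma^2t/8}$. For large $C$, each of the last two bounds is at most $1/20$. □

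### E.2 Frames from Guessed Neighborhoods

A **guess** is a set $F\subset I\times(V\setminus I)$ with $|F|\le20tD$ in which each $s\notin I$ occurs at most $(t-m)/2$ times. There are $p^{O(tD)}$ guesses. If $I$ is good, the set $F_*$ of edges of $G$ that meet $I$ is a guess.

Two guesses $F,F'$ define a candidate frame as follows.

- The window $W$ consists of $I$ and all nodes that occur in $F\cup F'$. Thus $|W|\le41tD$.
- All $m$-subsets of $I$ belong to $\mathcal U$, and two of them are adjacent when they are disjoint.
- For each $s\in W\setminus I$, choose an $m$-subset $U_s\subset I$ with no node paired with $s$ in $F\cup F'$. This is possible because $s$ occurs at most $t-m$ times. Add $(I\setminus U_s)\cup\{s\}$ to $\mathcal U$ and join it to $U_s$.
- Take $U_0,U_1$ to be two disjoint $m$-subsets of $I$, with $V_0=U_0$ and $V_1=V\setminus(S_0\cup U_0)$.

**Lemma 6.** *If $I$ is good and $F_*\subset F\cup F'$, then the candidate is a $\rho$-rigid frame for $G$, with $\rho=(\beta\zeta)^{O(tD)}$.*

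*Proof:* All neighbors in $G$ of nodes in $I$ lie in $W\setminus I$, and $s$ has no neighbor in $U_s$. This gives the required separations.

Since $t\ge2m+1$, two $m$-subsets that differ in one element have a common neighbor. Any two $m$-subsets are therefore joined by an even walk. Some pairs are also adjacent, so $\Gamma$ is connected and not bipartite.

Every member of $\mathcal U$ contains an $m$-subset of $I$. By Fact 1, it suffices to check the view condition for such a subset $U$. Fix $k\in\mathcal Y^{W\setminus U}$. Given $k$ and $H$, the variables in $U$ are independent, each with its conditional law given its neighbors.

Fix $h$. By (d), we can choose distinct nodes $v_g\in U$, for $g\ne h$, such that $v_g$ distinguishes $g$ from $h$. Choose symbols $i_g$ so that $b_g(j)=P_j(Y_{v_g}=i_g\mid k)$ satisfies $|b_g(h)-b_g(g)|\ge\zeta$. Define
$$\phi_h(y_U)=\prod_{g\ne h}\frac{\mathbf 1[y_{v_g}=i_g]-b_g(g)}{b_g(h)-b_g(g)}.$$
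Its conditional mean is one in component $h$ and zero in every other component, and $|\phi_h|\le\zeta^{1-r}$. The functions $\phi_h$ thus form a left inverse of $K_{U;k}$ of norm at most $\sqrt{rd^m}\,\zeta^{1-r}$. By (B2),
$$\sigma_r(J_{U;k})\ge\frac{\beta^{|W|+1}\zeta^{r-1}}{\sqrt{rd^m}},\qquad\mu_h(y_W)\ge\beta^{|W|+1}.$$
Finally, (B2) gives $rd\le\beta^{-2}$, and the bound on $\rho$ follows. □

### E.3 Selection Among Guesses

Measure the distance between two outputs by the largest discrepancy in a weight or in a pairwise marginal (in $\ell_2$), minimized over relabelings. This distance satisfies the triangle inequality. Let $\mathsf{Out}(F,F')$ be the output of $\mathsf{FrameDecomp}$ on the candidate built from $F,F'$.

One round of the algorithm draws $I$ and selects a guess $F$ that minimizes the diameter of
$$\{\mathsf{Out}(F,F'):F'\text{ a guess}\}.$$
It returns $\mathsf{Out}(F,F)$, or a default output if $I$ has a repeated node. We run $O(\log(2/\delta))$ rounds with independent draws of $I$. We then return the output that is the center of the smallest ball containing more than half of the outputs, a standard way to amplify confidence (see Hsu and Sabato, 2016).

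Put $\epsilon'=\epsilon/9$. By (F1), the sample is $(\rho^c\epsilon',41tD+2)$-typical with probability at least $1-\delta/3$. Take $q$ to be a large constant multiple of $tD\log p+\log(2/\delta)$. By Proposition 1 and a union bound, all calls covered by Lemma 6 are then $\epsilon'$-accurate, except with probability $\delta/3$.

Consider a round with good $I$. Every $\mathsf{Out}(F_*,F')$ is $\epsilon'$-accurate, so the diameter for $F_*$ is at most $2\epsilon'$. The selected $F$ has no larger diameter. Hence $\mathsf{Out}(F,F)$ is within $2\epsilon'$ of $\mathsf{Out}(F,F_*)$, which is $\epsilon'$-accurate. The round is therefore $3\epsilon'$-accurate.

By Lemma 5 and Hoeffding's inequality, more than half of the rounds are good, except with probability $\delta/3$. The selected ball then has radius at most $6\epsilon'$ and contains the output of a good round. Its center is $9\epsilon'$-accurate. The running time follows from the number of guesses and the cost in Appendix A. □

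## Appendix F. Concentration and Perturbation Bounds

We use the following known results.

**(F1)** An empirical probability vector from $n$ samples has $\ell_2$ error above $(1+\sqrt x)/\sqrt n$ with probability at most $e^{-x}$ (Hsu et al., 2009). By a union bound, a sample is $(\nu,j)$-typical with probability at least $1-\delta$ for
$$\nu=\frac{1+\sqrt{j\log(p+1)+\log(1/\delta)}}{\sqrt n}.$$

**(F2)** Adding a matrix $E$ changes each singular value by at most $\|E\|$. The same holds for the ordered eigenvalues of symmetric matrices (Weyl's inequality).

**(F3)** If $X,Y$ have equal rank, then $\|X^+-Y^+\|\le2\|X^+\|\|Y^+\|\|X-Y\|$ (Wedin, 1973). If $X,Y\succeq I/2$, then $\|X^{-1/2}-Y^{-1/2}\|\le\sqrt2\,\|X-Y\|$. The second bound follows from $X^{-1/2}=\pi^{-1}\int_0^\infty(X+sI)^{-1}s^{-1/2}\,ds$.

**(F4)** Let $X,\hat X$ be symmetric, and suppose a block of consecutive eigenvalues of $X$ is separated from the others by $\theta$. Let $\hat O$ hold orthonormal eigenvectors of $\hat X$ with the same indices. Then the invariant subspace of that block has an orthonormal basis $O$ with $\|\hat O-O\|_F\le2^{3/2}\|\hat X-X\|_F/\theta$ (Yu et al., 2015, Theorem 2).

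**(F5)** Two distributions on $N\ge2$ points at $\ell_1$ distance at most $x\le1/2$ have entropies that differ by at most $x\log(N/x)$ (Cover and Thomas, 2006, Theorem 17.3.3).
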